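# On Stable Multi-Agent Behavior in Face of Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable joint plan counts on the agents to expose one another, and therefore on some agent being honest. We show that generic noise can replace the honest agent. Our designer knows the system but observes nothing. At each step she sends private instructions and collects unverifiable reports. All agents may collude, share randomness, and talk between steps, though not within a step.

Suppose that each agent watches another through a noisy sensor, that each is watched, and that all have equally many actions. For almost every choice of sensors, even one-bit sensors, we prove that only obedience and truthful reporting produce the honest report statistics. It follows that in a deterministic, strongly connected system every joint plan can be enforced, with arbitrarily small error, against the coalition of all agents. The protocol is synthesized in polynomial time. It may run for exponentially many steps, and we prove that this is unavoidable. For hidden random dynamics and a finite horizon, a single fine makes every deviation from a slightly randomized plan strictly unprofitable for every agent, for all utilities in $[0,1]$. With perfect sensors, in contrast, no plan can be enforced.

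## 1 Introduction

*Mutual monitoring* is the natural resource of a designer who cannot see what her agents do. Tennenholtz (1997) built on it a qualitative form of mechanism design. The designer does not know the agents' utilities, so she chooses a joint plan in which any harmful deviation by one agent is noticed and announced by another. Related ideas appear in contract theory (Rahman 2012), in games on graphs (Berwanger & Ramanujam 2017), in statistics (Alon *et al.* 2022), and in robot security (Wardega *et al.* 2023).

In all of this work the deviator is confronted by agents who follow their instructions. That assumption is hard to defend when the agents have a common owner or a common interest. If all of them deviate, then every fact that reaches the designer is supplied by a deviator, and it would seem that they can simply agree on a story.

In this paper we show that generically they cannot. We change Tennenholtz's setting in three ways: observations are noisy, the designer gives private instructions during execution, and a small probability of error is allowed. The agents may pool all their information between steps. Within a step, they learn about one another only through their sensors. We assume that the designer knows these sensors, that every agent watches another, and a balance condition on the numbers of actions. The condition holds, for example, when every agent is watched and all have equally many actions. For almost every choice of sensors we obtain the following.

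1. Any joint deviation in a single step changes the distribution of the reports under some instruction (Theorem 3.5).
2. In a deterministic, strongly connected system, the designer can have any joint plan executed at the end of a sequence of rehearsals. An honest team rarely causes an alarm, and no team is likely to avoid both the plan and the alarm (Theorem 4.2). The run may be exponentially long, and on an open set of sensors it must be (Theorem 5.1).
3. With hidden random dynamics, a common prior and a finite horizon, fines can replace rehearsals. Under one fine, possibly exponentially large, every agent strictly loses from every joint deviation from a slightly randomized plan, for all utilities in $[0,1]$ (Theorem 6.1).

To see the idea, consider two robots in a warehouse, each with a faint view of the other's movement. The honest report of robot 2 depends on an instruction that only robot 1 has received. To forge that report the robots must convey the instruction, and their only channel is the sensor itself. Generically, one action of robot 2 gives it a strictly better view than any other. When that action is requested the robots have no slack, so robot 2 must take it and must report what it sees. The designer now has a trustworthy sensor, which certifies at least two actions of robot 1. These supply further trustworthy sensors, and the process continues until every action is certified.

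Section 2 presents the setting and Section 3 makes this argument precise. Sections 4–6 deal with plans. Section 7 shows that genericity cannot simply be dropped, and Section 8 compares the results with earlier work.

## 2 The Computational Setting

**Definition 2.1:** A *system* has $n\ge2$ agents. Agent $j$ has a finite set $A_j$ of actions and a finite set $S_j$ of *readings*, each with at least two elements, and it *watches* a nonempty set of other agents. Let $A=\prod_j A_j$.

A *table* $W$ specifies, for each $j$ and $a\in A$, a distribution $W_j(\cdot\mid a)$ on $S_j$ that depends only on the actions of $j$ and of the agents it watches.

The system has a finite set $C$ of configurations, an initial configuration $c_0$, a transition function $T:C\times A\to C$, and a table $W^c$ for each $c\in C$. When $a$ is executed in $c$, the agents receive independent readings $s_j\sim W^c_j(\cdot\mid a)$, and the system moves to $T(c,a)$.

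We call the family $(W^c)$ the *sensors*. Except in Section 7, all table entries are positive. "Almost every" refers to Lebesgue measure on the tables, with the watching relation fixed. Systems are given explicitly, and algorithmic statements assume rational entries.

A system is *strongly connected* if every configuration can be reached from every other. It is *balanced* if every agent $i$ is watched by some agent $j$ with
$$|A_i|\le |A_j|\,(|S_j|-1)+1 .$$

**Definition 2.2:** In each step of a *protocol*, the designer chooses $x\in A$ and privately sends the *instruction* $x_j$ to agent $j$. The agent executes an action $a_j$, receives its reading $s_j$, and privately returns a *report* $r_j\in S_j$. The step is *honest* if $a=x$ and $r=s$. The designer's choices depend on her private coins and on the *transcript* of earlier instructions and reports. She eventually halts, with or without an *alarm*.

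A *deviation* uses a random seed shared by all agents. Before each step it selects maps $f_j:A_j\to A_j$ and $g_j:A_j\times S_j\to S_j$. The selection may depend on the seed and on the *record* of all earlier instructions, actions, readings and reports of all agents. Agent $j$ then executes $f_j(x_j)$ and reports $g_j(x_j,s_j)$.

The *nominal configuration* is the one the system would be in had all instructions been obeyed. Notice that some secrecy is indispensable. If the current instruction were known to all agents, they could use the seed to sample reports from the nominal table while doing whatever they liked.

A *joint plan* $P$ is a nonempty sequence of joint actions, for instance one that leads from $c_0$ to a goal. A run *ends with $P$* if its last $|P|$ steps start in $c_0$ and execute the joint actions of $P$.

**Definition 2.3:** A protocol *$\varepsilon$-enforces* $P$ if the following hold:

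1. If the agents are honest, then with probability at least $1-\varepsilon$ there is no alarm and the run ends with $P$.
2. Under every deviation, the probability that there is no alarm and the run does not end with $P$ is at most $\varepsilon$.

## 3 The Verification of Honesty

We begin with a single step. Let $p(a\mid x)$ be the probability that $a$ is executed under instruction $x$. Let $q_j(a,r\mid x,s)$ be the probability that $a$ is executed and that agent $j$ would report $r$ on reading $s$. Every deviation yields nonnegative numbers $p,q_j,\rho_j$ satisfying
$$\sum_a p(a\mid x)=1,\qquad \sum_r q_j(a,r\mid x,s)=p(a\mid x),$$
$$\sum_{a:\,a_j=b'}q_j(a,r\mid x,s)=\rho_j(b',r\mid x_j,s).$$
The last equation says that the conduct of $j$ does not depend on the instructions of the others.

Let $Q$ be the polytope of all nonnegative solutions, and write $q$ for one of its points. We prove our results for all of $Q$, whose description has polynomial size. The number
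$$\alpha_j(b'\mid b)=\sum_r\rho_j(b',r\mid b,s)$$
is the probability that $j$ executes $b'$ when told $b$. By the second equation it does not depend on $s$.

If the actual table is $W$, the report of agent $j$ has distribution
$$V^{q,W}_j(r\mid x)=\sum_{a,s}W_j(s\mid a)\,q_j(a,r\mid x,s).$$
We measure dishonesty by the affine function
$$d(q)=\sum_{j,b,s}\bigl(1-\rho_j(b,s\mid b,s)\bigr).$$
Since $W_j(s\mid a)\le1$, the probability that $j$ disobeys or misreports under $x$ is at most $\sum_s(1-\rho_j(x_j,s\mid x_j,s))$. Hence, under any instruction, the step is dishonest with probability at most $d(q)$.

**Definition 3.1:** A point $q\in Q$ is *invisible* at $W$ if $V^{q,W}=W$. The table $W$ is *rigid* if every invisible $q$ has $d(q)=0$.

Rigidity can be verified by one linear program. To show that it is typical, we need a measure of how well an agent sees. Let $\overline W_j(b,s)$ and $\underline W_j(b,s)$ be the maximum and minimum of $W_j(s\mid a)$ over all $a$ with $a_j=b$. Define the *contrast* and the *acuity* by
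$$\theta_j(b,s)=\frac{\overline W_j(b,s)-\underline W_j(b,s)}{\overline W_j(b,s)+\underline W_j(b,s)},\qquad
\Phi_j(b)=\sum_s\frac{\bigl(\overline W_j(b,s)-\underline W_j(b,s)\bigr)^2}{\overline W_j(b,s)+\underline W_j(b,s)} .$$

**Definition 3.2:** A table is *regular* if the following hold:

1. For each $j$ and $b$, the contrasts $\theta_j(b,s)$, $s\in S_j$, are pairwise distinct.
2. For each $j$, the acuity $\Phi_j$ has a unique maximizer $b_j^*$.
3. Suppose $j$ watches $i$. Fix a nonempty $I\subseteq A_j$, actions $y$ of the agents other than $i,j$, and a reading $s_0\in S_j$. Put $D=|I|(|S_j|-1)$, and for $e\in A_i$ let
$$v(e)=\bigl(W_j(s\mid e,b,y)\bigr)_{b\in I,\ s\ne s_0}\in\mathbb R^D .$$
Then any $\min(|A_i|,D+1)$ of these points are affinely independent.

For example, take two robots with actions and readings in $\{0,1\}$. Under its own action $0$, a robot reads $1$ with probability $0.1$ or $0.6$, according to the other's action. Under its own action $1$, the probabilities are $0.3$ and $0.5$. This table is regular.

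**Lemma 3.3:** *Almost every table is regular. For almost every choice of sensors, the acuities $\Phi_1^c(b)$ of agent 1, for $c\in C$ and $b\in A_1$, are pairwise distinct.*

**Proof:** In condition 3 the coordinates of the points are independent parameters. The condition therefore fails only on the zero sets of finitely many nonzero polynomials.

For the other claims, remove the hyperplanes on which two distinct rows of $W_j$ with the same own action agree in some entry. What remains is a finite union of open convex cells. On each cell, contrasts and acuities are positive rational functions. It suffices to show that the ones being compared are not identical on a cell.

Take a point of the cell and fix $j$ and $b$. Replace each row $W_j(\cdot\mid a)$ with $a_j=b$ by $(1-t)w+tW_j(\cdot\mid a)$, where $w$ is a positive distribution and $0<t\le1$. The point stays in the cell. As $t\to0$, the acuity $\Phi_j(b)$ tends to $0$, while all other acuities, in this table or another, are unchanged. Also
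$$\frac{\theta_j(b,s)}{t}\longrightarrow\frac{\overline W_j(b,s)-\underline W_j(b,s)}{2w(s)},$$
where the numerator refers to the original point. A suitable $w$ makes these limits pairwise distinct. ∎

The next lemma says that collusion cannot manufacture acuity. Fix a table $W$, an agent $j$ and an action $b$, and write $\theta_r=\theta_j(b,r)$. For each $r$, choose instructions $x_r^+$ and $x_r^-$ with $j$-th coordinate $b$ at which $W_j(r\mid\cdot)$ equals $\overline W_j(b,r)$ and $\underline W_j(b,r)$, respectively. Define the linear functional
$$\Lambda(V)=\sum_r\Bigl[(2\theta_r-\theta_r^2)\,V_j(r\mid x_r^+)-(2\theta_r+\theta_r^2)\,V_j(r\mid x_r^-)\Bigr].$$

**Lemma 3.4:** *We have $\Lambda(W)=\Phi_j(b)$. Let $W'$ be any table, with contrasts $\theta'$ and acuities $\Phi'$, and put $\omega=\overline W{}'_j+\underline W{}'_j$. For every $q\in Q$,*
$$\Lambda(V^{q,W'})\le\sum_{b'}\alpha_j(b'\mid b)\,\Phi'_j(b')-\sum_{b',s,r}\rho_j(b',r\mid b,s)\,\omega(b',s)\bigl(\theta_r-\theta'_j(b',s)\bigr)^2 .$$

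**Proof:** For $u,l>0$ and any $t$,
$$(2t-t^2)u-(2t+t^2)l=\frac{(u-l)^2}{u+l}-(u+l)\Bigl(t-\frac{u-l}{u+l}\Bigr)^2.\tag{1}$$
This gives $\Lambda(W)=\Phi_j(b)$. For every $x$ with $x_j=b$, the last defining equation of $Q$ gives
$$\sum_{b',s}\underline W{}'_j(b',s)\,\rho_j(b',r\mid b,s)\ \le\ V_j^{q,W'}(r\mid x)\ \le\ \sum_{b',s}\overline W{}'_j(b',s)\,\rho_j(b',r\mid b,s).$$
Since $0\le\theta_r\le1$, both $2\theta_r-\theta_r^2$ and $2\theta_r+\theta_r^2$ are nonnegative. Use the upper bound at $x_r^+$ and the lower bound at $x_r^-$, and apply (1) to each triple $(b',s,r)$. Finally, $\sum_r\rho_j(b',r\mid b,s)=\alpha_j(b'\mid b)$. ∎

**Theorem 3.5:** *Let $W$ be a regular table.*

*(a) If the system is balanced, then $W$ is rigid.*

*(b) If every agent watches every other, with arbitrary numbers of actions, then in every invisible $q$ all agents except at most one always obey and report truthfully.*

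**Proof:** Let $q$ be invisible. Let $I_j=\{b:\alpha_j(b\mid b)=1\}$ be the set of instructions that $j$ always obeys, and put $k_j=|I_j|$. We use Lemma 3.4 with $W'=W$, in which case its left side equals $\Phi_j(b)$.

*Every agent obeys some instruction.* For $b=b_j^*$ the lemma gives
$$\Phi_j(b_j^*)\le\sum_{b'}\alpha_j(b'\mid b_j^*)\,\Phi_j(b').$$
The maximizer is unique, so $b_j^*\in I_j$.

*An agent that always obeys an instruction is truthful under it.* For $b\in I_j$, the first sum in the lemma equals $\Phi_j(b)$, so the second sum vanishes. The contrasts are distinct, and hence $\rho_j(b,r\mid b,s)=0$ for $r\ne s$. Thus $\rho_j(b,s\mid b,s)=1$ for all $s$.

*Obedience spreads.* We claim that if $j$ watches $i$, then
$$k_i\ge\min\bigl(|A_i|,\ k_j(|S_j|-1)+1\bigr).\tag{2}$$
Give each agent $l\notin\{i,j\}$ the instruction $b_l^*$, and call this tuple $y$. Give $j$ an instruction $b\in I_j$, and give $i$ any instruction $e$. Every agent other than $i$ obeys, and $j$ is truthful. Invisibility therefore says
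$$W_j(s\mid e,b,y)=\sum_{e'}\alpha_i(e'\mid e)\,W_j(s\mid e',b,y).$$
The coefficients do not depend on $b$. In the notation of condition 3, with $I=I_j$, we obtain
$$v(e)=\sum_{e'}\alpha_i(e'\mid e)\,v(e').$$
By that condition the points $v(e)$ are distinct, and their convex hull has dimension $\min(|A_i|,D+1)-1$. It therefore has at least $\min(|A_i|,D+1)$ vertices. If $v(e)$ is a vertex, the last equation forces $\alpha_i(e\mid e)=1$. This proves (2).

Call $i$ *deficient* if $k_i<|A_i|$. An agent that is not deficient always obeys and reports truthfully. By (2), a deficient agent $i$ satisfies
$$k_i\ge k_j(|S_j|-1)+1>k_j$$
for each of its watchers $j$. In case (b), two deficient agents would give both $k_i>k_j$ and $k_j>k_i$, which is impossible.

In case (a), suppose some agent is deficient. Choose a deficient $i$ with the least $k_i$, and a watcher $j$ supplied by the balance condition. Since $k_j<k_i$, agent $j$ is not deficient. Hence $k_i\ge|A_j|(|S_j|-1)+1\ge|A_i|$, a contradiction. ∎

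Part (b) says that under generic all-to-all monitoring, whatever the whole team can hide in one step, a single agent can hide alone.

We now turn rigidity into a statistic. For an array $z$, write $\langle z,V\rangle=\sum_{j,x,r}z_j(r\mid x)V_j(r\mid x)$.

**Lemma 3.6:** *If $W$ is rigid, there is an array $z$, computable in polynomial time, such that $\langle z,V^{q,W}-W\rangle\ge d(q)$ for all $q\in Q$.*

**Proof:** The linear program $\max\{d(q):q\in Q,\ V^{q,W}=W\}$ is feasible and has value $0$. By strong duality, there are multipliers $z$ for the equations $V^{q,W}=W$ such that the maximum over $Q$ of $d(q)-\langle z,V^{q,W}-W\rangle$ is $0$. They are part of an optimal solution of the dual program. ∎

Suppose the designer expects table $W$ and draws $x$ from a distribution $\mu$ of full support. The *score* of the step with respect to $z$ is
$$Y=\frac1{\mu(x)}\sum_j\Bigl(z_j(r_j\mid x)-\sum_r z_j(r\mid x)W_j(r\mid x)\Bigr).$$
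If the actual table is $W'$, then $\mathbb E\,Y=\langle z,V^{q,W'}-W\rangle$. In particular, the score has mean zero when $W'=W$ and the agents are honest.

## 4 Eventual Detection of Collusion

Rigidity protects a step only if the system is where the designer believes it to be. The agents might move, in secret, to a configuration with better sensors and forge their reports from there. One place, however, cannot be imitated from anywhere else.

**Definition 4.1:** A configuration $c^*$ is a *checkpoint* if $\max_b\Phi^{c^*}_1(b)>\max_b\Phi^c_1(b)$ for all $c\neq c^*$.

Let $\Delta>0$ be the least of these gaps. Let $\Lambda$ be the functional of Lemma 3.4 for $W^{c^*}$, agent 1 and an action of maximal acuity. Let $z^*$ be the array that represents $-\Lambda/\Delta$; if $|C|=1$, take $z^*=0$. By that lemma, for every configuration $c$ and every $q\in Q$,
$$\langle z^*,V^{q,W^c}-W^{c^*}\rangle\ge\mathbf 1[c\ne c^*].\tag{3}$$

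Assume that the system is strongly connected, has a checkpoint, and has only rigid tables. Let $z^c$ be the array of Lemma 3.6 for $W^c$. Let $B$ bound the absolute value of all scores with respect to $z^*$ and the $z^c$, for uniform $\mu$, and put $K=B+1$.

Given $P$, form the *route* consisting of a shortest path from $c^*$ to $c_0$ followed by $P$. Denote its joint actions by $a^0,\dots,a^{L-1}$ and its configurations by $e_0=c^*,e_1,\dots,e_L$. Thus $L<|C|+|P|$. Divide the steps $0,\dots,L-1$ into *blocks*, starting a new block at each $t$ with $e_t=c^*$. Let $\ell\le L$ be the greatest length of a block. For $0<\varepsilon<1/2$, set
$$R=2LK^{\ell+1},\qquad \gamma=\bigl\lceil\sqrt{2\ln(1/\varepsilon)}\,\bigr\rceil,\qquad N=\bigl\lceil R(1+\gamma)/\varepsilon\bigr\rceil^2,\qquad \Theta=\gamma R\sqrt N .$$

**The Rehearsal Algorithm:**

1. Secretly draw $J$ uniformly from $\{1,\dots,N\}$.
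2. For $k=1,\dots,J-1$, perform a *rehearsal*:
   - Lead the nominal configuration to $c^*$ by a shortest path.
   - Secretly draw $\tau$ uniformly from $\{0,\dots,L-1\}$. Instruct $a^0,\dots,a^{\tau-1}$, and then a uniformly random joint action.
   - Let $Y$ be the score of this last step with respect to $z^{e_\tau}$. If $e_\tau=c^*$, let $Y^*$ be its score with respect to $z^*$; otherwise let $Y^*=0$. With $\{u,\dots,v-1\}$ the block of $\tau$, put
   $$Z_k=L\bigl(K^{v-1-\tau}\,Y+K^{v-u}\,Y^*\bigr).$$
   - If $Z_1+\dots+Z_k>\Theta$, halt with an alarm.
3. Lead the nominal configuration to $c^*$ by a shortest path, instruct the whole route, and halt without an alarm.

**Theorem 4.2:** *Consider a balanced, strongly connected system. For almost every choice of sensors, there is a checkpoint and all tables are rigid. Whenever this is so, the Rehearsal Algorithm $\varepsilon$-enforces any given joint plan $P$. It is synthesized in polynomial time, and it takes*
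$$O\bigl(L^2(L+|C|)\,K^{2\ell+2}\,\varepsilon^{-2}\log(1/\varepsilon)\bigr)$$
*steps, where $K$ depends only on the system.*

**Proof:** The first assertion follows from Lemma 3.3 and Theorem 3.5(a). The synthesis consists of $|C|$ linear programs, shortest paths, and arithmetic on numbers of polynomial length. There are at most $N$ rounds, each of at most $L+|C|$ steps. Notice also that $|Z_k|\le R$.

*Honest agents.* The actual and nominal configurations agree, so the $Z_k$ are martingale differences. By the maximal Azuma–Hoeffding inequality, one of the first $N$ partial sums exceeds $\Theta$ with probability at most $\exp(-\Theta^2/(2NR^2))\le\varepsilon$. If there is no alarm, the run ends with $P$.

*A single round under a deviation.* Condition on the seed and on everything that happened in the first $k-1$ rehearsals. Let $\pi_k$ be the probability that the run does not end with $P$ if round $k$ is the final round. We claim that if round $k$ is instead a rehearsal, then
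$$\mathbb E\,Z_k\ge\pi_k.\tag{4}$$

The record before step $t$ of the route has the same distribution in the final round as in a rehearsal with $\tau=t$. The maps used at step $t$ are selected from this record, before the instruction arrives. Let $E_t$ and $E_t^*$ be the expectations of $Y$ and $Y^*$ given $\tau=t$.

Fix a block $\{u,\dots,v-1\}$. For $u\le t\le v$, call the final round *clean at $t$* if the configuration before step $u$ was $c^*$ and steps $u,\dots,t-1$ were honest. Let $p_t$ be the probability that it is not clean at $t$. By (3), $p_u\le E_u^*$.

If the round is clean at $t<v$, the actual configuration is $e_t$. The conditional expectation of $Y$ is then at least $d(q)$, which bounds the conditional probability that step $t$ of the final round is dishonest. If the round is not clean, that expectation is at least $-B$. Hence $E_t\ge(p_{t+1}-p_t)-Bp_t$, that is,
$$p_{t+1}\le Kp_t+E_t.\tag{5}$$
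Iterating gives
$$p_v\le K^{v-u}E_u^*+\sum_{t=u}^{v-1}K^{v-1-t}E_t .$$
If every block is clean at its end, the run ends with $P$. So $\pi_k$ is at most the sum of the right sides over all blocks. Since $\tau$ is uniform, that sum is exactly $\mathbb E\,Z_k$. This proves (4).

*All rounds.* Consider the experiment in which all $N$ rounds are rehearsals. Let $\chi_k$ indicate that no alarm occurs in the first $k-1$ of them. Given $J=k$, the first $k-1$ rounds of the protocol are distributed as in this experiment. By (4), the probability that there is no alarm and the run does not end with $P$ is
$$\frac1N\sum_{k=1}^N\mathbb E[\chi_k\pi_k]\ \le\ \frac1N\,\mathbb E\sum_{k=1}^N\chi_kZ_k .$$
The last sum stops when it first exceeds $\Theta$, so it is at most $\Theta+R$. Finally, $(\Theta+R)/N\le R(\gamma+1)/\sqrt N\le\varepsilon$. ∎

The guarantee concerns the final execution, and the agents may misbehave in some rehearsals. For a fixed system, and routes that revisit the checkpoint at bounded intervals, the number of steps is polynomial in $|P|$ and $1/\varepsilon$.

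## 5 Fast Detection of Collusion

The factor $K$ in (5) compounds along the route. One may hope that a better protocol avoids this. We show that none does, because the agents can use a small past deviation to conceal a larger present one.

Consider two agents who watch each other, with actions and readings in $\{0,1\}$. For $M\ge2$, the system $\mathcal S_M$ has a *main lane* $m_0,\dots,m_M$ and a *side lane* $w_1,\dots,w_M$. We call the index the *level*. The initial configuration is $m_0$, and the transitions are as follows:

- For $t<M$, the joint action $(0,0)$ leads from $m_t$ to $m_{t+1}$, and every other joint action leads from $m_t$ to $w_{t+1}$.
- For $t<M$, every joint action leads from $w_t$ to $w_{t+1}$.
- At level $M$, every joint action leads to $m_0$.

The system is balanced and strongly connected. Let $P$ consist of $M$ repetitions of $(0,0)$, so that it leads to $m_M$.

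**Theorem 5.1:** *Suppose that in the main lane all table entries lie in $(7/16,9/16)$, and that in the side lane each reading equals the other agent's action with probability greater than $15/16$. Then every protocol that $\frac13$-enforces $P$ in $\mathcal S_M$ takes at least $2^{M-1}/3$ steps in the worst case.*

**Proof:** A *kernel* assigns to each instruction $x$ a distribution on pairs of reports. We first show that, in the side lane, the agents can produce exactly any kernel $G$ whose entries are at least $1/8$.

Given a kernel $G'$, they use the seed to draw a pair $\xi(y)\sim G'(\cdot\mid y)$ for each $y\in\{0,1\}^2$. Both obey. Agent $j$ forms an estimate $y^j$ of $x$ from its own instruction and reading, and reports the $j$-th bit of $\xi(y^j)$. Both estimates are correct with probability greater than $7/8$. So the resulting kernel $\Gamma(G')$ differs from $G'$ by at most $1/8$ in each entry. The continuous map $G'\mapsto G+G'-\Gamma(G')$ therefore sends kernels to kernels. By Brouwer's theorem it has a fixed point, and there $\Gamma(G')=G$.

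Let $G_t$ be the honest kernel at $m_t$, and let $U$ be the uniform kernel. The entries of $G_t$ exceed $49/256$. Hence both $G_t$ and $2G_t-U$ are kernels with entries greater than $1/8$.

We now describe a deviation. At the start of each lap, the agents use the seed to draw a fresh $\sigma\in\{0,\dots,M-1\}$ with $\Pr[\sigma\le t]=2^{t+1-M}$. Thus
$$\Pr[\sigma=t]=\Pr[\sigma<t]\qquad(1\le t<M).\tag{6}$$
They know the nominal configuration from the record. When it is in the side lane, they are honest. When it is $m_t$, they behave as follows:

- If $t<\sigma$, they are honest.
- If $t=\sigma$, they execute $(1,1)$ and report according to $U$.
- If $\sigma<t<M$, they produce $2G_t-U$ from the side lane.
- If $t=M$, they produce $G_M$ from the side lane.

Whenever the nominal configuration is in the side lane, it coincides with the actual one. The system never reaches $m_M$, so the run never ends with $P$.

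Compare this with an ideal process, which differs only in that the reports at level $0$ have kernel $G_0$ even when $\sigma=0$. We claim that its transcript has the honest distribution. Fix the designer's coins. We show by induction on $t$ that, given any transcript leading nominally to $m_t$, the variable $\max(\sigma,t-1)$ has its prior distribution.

This holds for $t=0$ because $\sigma$ is fresh, and for $t=1$ by the definition of the ideal process. Suppose it holds for some $t$ with $1\le t<M$. By (6), the kernel conditional on $\sigma\le t$ is
$$\tfrac12(2G_t-U)+\tfrac12U=G_t .$$
Conditional on any value $\sigma>t$, it is also $G_t$. So the reports have the honest distribution and are independent of $\max(\sigma,t)$, which completes the induction. At level $M$ and in the nominal side lane, the reports have the honest distribution by construction. The claim follows.

The real and ideal processes can be coupled to agree unless $\sigma=0$ in some lap. If the protocol takes at most $H$ steps, this has probability at most $H2^{1-M}$. The deviation thus escapes the alarm with probability at least $2/3-H2^{1-M}$. This must be at most $1/3$, which gives the bound. ∎

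The hypothesis describes an open set of sensors, so the lower bound applies to systems covered by Theorem 4.2.

## 6 Uncertainty and Incomplete Information

We now allow the initial configuration to be drawn from a common prior, and the next configuration to be drawn from an arbitrary distribution $T(\cdot\mid c,a)$. Given $(c,a)$, the readings and the next configuration are independent. No one observes the configuration. The system need not be strongly connected, so rehearsals may be impossible. As in Tennenholtz (1997), the designer instead has the power to punish, but does not know the utilities.

Fix a horizon $H$. A *randomized plan* $\mu$ assigns to each transcript $h$ of length less than $H$ a distribution $\mu(\cdot\mid h)$ of full support on $A$. Any conditional joint plan is approximated by such a $\mu$: at each step, follow the plan on the basis of the reports with probability $1-\varepsilon/H$, and otherwise give a uniformly random instruction. Honest agents then execute the plan with probability at least $1-\varepsilon$.

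A *utility* is any function from runs to $[0,1]$, where a run lists the configurations, instructions, actions, readings and reports. A *fine* is a real function $F$ of the final transcript, charged to every agent. Negative values are rewards.

**Theorem 6.1:** *Fix a balanced system with any prior and any random transitions. For almost every choice of sensors, the following holds for every horizon and every randomized plan. There is a fine $F$, with mean zero under honest behavior, such that for every utility $u$ and every deviation,*
$$\mathbb E_{\rm dev}[u-F]\ \le\ \mathbb E_{\rm honest}[u-F]-\Pr\nolimits_{\rm dev}[\text{some step is dishonest}].$$

**Proof:** For a transcript $h$, let $\beta_h$ be the posterior distribution of the current configuration under honest behavior. It does not depend on $\mu$. Define the table
$$W^h=\sum_c\beta_h(c)\,W^c .$$

We first show that almost every choice of sensors makes all the $W^h$ regular. This needs an argument, since $\beta_h$ itself depends on the sensors. The map $\Psi_h:(W^c)_c\mapsto W^h$ is rational, and it has no poles on positive tables. It satisfies $\Psi_h(W,\dots,W)=W$, so its derivative is surjective at such points. Some maximal minor of its Jacobian is therefore a nonzero rational function. Outside the zero set of that minor, which is null, $\Psi_h$ is a submersion. Hence preimages of null sets under $\Psi_h$ are null. By Lemma 3.3, $W^h$ is regular for almost every choice of sensors, and there are only countably many $h$.

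By Theorem 3.5(a), every $W^h$ is now rigid. Let $z^h$ be its array from Lemma 3.6. For $0\le t<H$, let $Y_t$ be the score of step $t$ with respect to $z^h$, $W^h$ and $\mu(\cdot\mid h)$, where $h$ is the transcript before that step. Let $B$ bound all $|Y_t|$, and put
$$F=2\sum_{t=0}^{H-1}(B+1)^{H-1-t}\,Y_t .$$
Under honest behavior each $Y_t$ has mean zero.

Fix a deviation, and let $p_t$ be the probability that some step before $t$ is dishonest. Condition on the seed and on a record in which all earlier steps were honest. The agents' choices were functions of the seed and the record, so the current configuration has distribution $\beta_h$. The maps for step $t$ are also determined by the seed and the record. The reports therefore have distribution $V^{q,W^h}$, and the conditional expectation of $Y_t$ is at least $d(q)$. On any other record it is at least $-B$. As in (5),
$$p_{t+1}\le(B+1)p_t+\mathbb E\,Y_t .$$
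Since $p_0=0$, we get $\mathbb E_{\rm dev}F\ge2p_H$.

Given the seed, a run in which all steps are honest has either its honest probability or probability zero. Hence $\mathbb E_{\rm dev}u\le\mathbb E_{\rm honest}u+p_H$. Subtracting gives the theorem. ∎

Every agent strictly loses from any deviation that produces a dishonest step with positive probability. Thus no coalition can gain, even with side payments. Other Nash equilibria may exist, but any that involves dishonesty is strictly worse for every agent. The fine can be exponentially large in $H$.

## 7 Non-Generic Settings

It is natural to expect that perfect monitoring is the best case for the designer. Against collusion, it leaves her with no control at all.

**Proposition 7.1:** *Suppose that every agent's reading is the joint action itself. Then no protocol $\frac13$-enforces any joint plan.*

**Proof:** Identify each $A_j$ with a cyclic group. At each step the agents draw a fresh uniform key $\kappa\in A$ from the seed. Agent $j$ executes $x_j+\kappa_j$, reads $s=x+\kappa$, and reports $s-\kappa=x$. The transcript has the honest distribution, so there is no alarm with probability at least $2/3$. Given the transcript, the executed joint actions are independent and uniform. Since $|A|\ge4$, the run ends with $P$ with conditional probability at most $1/4$. The second requirement of Definition 2.3 is therefore violated with probability at least $1/2$. ∎

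In a balanced, strongly connected system, almost every small perturbation of these sensors falls under Theorem 4.2. Noise helps because it breaks the symmetries that let the agents encrypt their actions.

## 8 Discussion

We have shown that a designer who knows the sensors, and can keep her instructions private for one step, generically needs no honest agent in a balanced system. We know of no earlier result that enforces arbitrary plans against the coalition of all agents, for unknown utilities and with no trusted observation.

On the conceptual level, the closest work is that of Rahman (2012) and Rahman and Obara (2010). Secret recommendations, rare test instructions, and the duality between detection and enforcement used in Lemma 3.6 come from there. Their deviations are unilateral, as are those handled by the generic rank conditions of Fudenberg, Levine and Maskin (1994). Theorem 3.5(b) shows that, for one step of generic all-to-all monitoring, ruling out invisible unilateral deviations already rules out invisible collusion.

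Collusion-proof contracts have been obtained in particular payoff environments, for repeated moral hazard by Chandrasekher (2015) and for supervision by von Negenborn and Pollrich (2020). The latter also create asymmetric information among the colluders. In peer prediction, Kong and Schoenebeck (2019) use data processing inequalities to favor truthful reports, up to permutations. Gao, Wright and Leyton-Brown (2016) show that a shared cheap signal defeats mechanisms that do not know the signal distribution. In our setting a shared signal is useless, since it cannot carry a fresh private instruction.

On the technical level, an invisible deviation is a simulation of a channel by itself, in the sense of Shannon's (1958) ordering. For one-way channels, Nasser (2017) characterizes this ordering by games, and Zhang and Tepedelenlioğlu (2014) give conditions under which equivalent channels are permutations of each other. Lemma 3.4 is a data processing inequality for upper and lower envelopes. Upper envelopes appear in the study of channel simulation by Cubitt *et al.* (2011). The new ingredients here are the spreading argument (2), which works for any number of agents with one-bit sensors, and the certification of a hidden configuration in (3).

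The overall form of Theorem 4.2 follows quantum self-testing (Mayers & Yao 2004). In particular, hiding the real execution among tests follows Reichardt, Unger and Vazirani (2013). Our systems are classical, and the resource being tested is a noisy channel. The growing deviation of Section 5 resembles the zero-dynamics attacks of control theory (Teixeira *et al.* 2012).

Several questions remain. Theorem 5.1 invites a characterization of the systems in which short protocols exist. Our guarantees rest on a complete model of what the agents can learn within a step, and it would be useful to know how much of that model can be obtained from the agents themselves. Finally, our alarm and our fine are collective. We do not know when a guilty agent can be named if none is known to be innocent.
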